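\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{babel,amsmath,amsthm,amssymb}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\dif}{\mathrm{d}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\Ebb}{\mathbb{E}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\Ind}{\mathbb{I}}
\newcommand{\osc}{\mathrm{osc}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tP}{\tilde{P}}
\newcommand{\tpi}{\tilde{\pi}}

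\begin{document}
\title{Optimal expected budgets for black-box sampling from density
estimates with lognormal tails, via backtracking}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the cost of sampling from a distribution whose density can only be
estimated. Suppose that the marginal Metropolis--Hastings chain has spectral
gap $\lambda$ and a warm start, and that an unbiased estimate with $N$
particles obeys the lognormal tail bound with variance $\sigma_0^2/N$. For
positive pseudo-marginal kernels, Andrieu, Lee, Power and Wang obtained
accuracy $\epsilon\to0$ from a total of order
$\sigma_0^2\lambda^{-1}\log^2(1/\epsilon)$ particles. We show that this is
sharp for that algorithm in the worst case, but that the optimal worst-case
expected budget among black-box samplers is of order
$\sigma_0^2\lambda^{-1}\log(1/\epsilon)$. Two particle numbers suffice to
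attain it, whereas a black-box sampler with a single particle number needs
$\log^{2-o(1)}(1/\epsilon)$. The optimal sampler runs a depth-first search on
a branching version of the pseudo-marginal chain. The limiting search path is
a reversible Markov chain whose spectral gap is at least a universal multiple
of $\lambda$, provided only that each estimate is correct to within a factor
of two with probability $4/5$.
\end{abstract}

\section{Introduction}

\subsection{Motivation}

The pseudo-marginal algorithm \cite{AR09} runs Metropolis--Hastings with the
unnormalised target density $p(x)$ replaced by an estimate $p(x)W$, where the
weight $W$ is nonnegative with mean one. The target is preserved, but the
chain is held for a long time whenever it accepts a large weight, and
unbounded weights destroy geometric ergodicity \cite{AR09,AV15}. The user can
make large weights rarer by spending more particles on each estimate, and so
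has to divide a budget between the number $N$ of particles and the number $n$
of iterations.

When the criterion is asymptotic variance, the usual advice is to keep $N$
fixed \cite{DPDK15,Sherlock24}. Andrieu, Lee, Power and Wang
\cite[Section~4.5]{ALPW22} used weak Poincar\'e inequalities to study the
distance to equilibrium instead. They took lognormal weights, as suggested by
\cite{BDD14}, but their proof uses only
\begin{equation}
\Ebb[W]=1,\qquad
\Ebb[W;W\ge s]\le\beta_\sigma(s):=
\exp\left(-\frac{(\log s-\sigma^2/2)_+^2}{2\sigma^2}\right),
\label{eq:LN}
\end{equation}
for all $s>0$, where $\sigma^2=\sigma_0^2/N$. Write $L=\log(1/\epsilon)$. If
the marginal chain has spectral gap $\lambda$ and the pseudo-marginal kernel
is positive, they obtain $\mathrm{L}^2$ error $\epsilon$ with the budget
\begin{equation}
nN=(1+o(1))\,\frac{32e^3}{27}\,\frac{\sigma_0^2L^2}{\lambda},
\qquad\epsilon\to0.
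\label{eq:ALPW}
\end{equation}
One factor of $L$ is due to mixing. The other arises because $N$ is taken
proportional to $L$ at every iteration.

This paper determines how far (\ref{eq:ALPW}) can be improved. Assume
(\ref{eq:LN}) with $\sigma_0\ge1$, a gap of at least $\lambda\le1/4$ and a
warm start. In the worst case over such problems, and for small $\epsilon$, we
prove the following.
\begin{itemize}
\item For the pseudo-marginal algorithm, (\ref{eq:ALPW}) is asymptotically
optimal to within a factor of $15$ (Proposition~\ref{prop:PM}).
\item Among black-box samplers, which see the problem only through initial
draws, proposals and estimates, the optimal expected budget for total
variation error $\epsilon$ is $\sigma_0^2L/\lambda$, up to universal constants
(Theorem~\ref{thm:minimax}). An optimal sampler uses $N\asymp\sigma_0^2$
throughout, except for an expected $O(1)$ calls with $N\asymp\sigma_0^2L$.
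\item A black-box sampler that uses one value of $N$ needs expected budget at
least of order $\sigma_0^2L^2/\{\lambda\log^2(L/\lambda)\}$, whatever its
stopping rule (Theorem~\ref{thm:single}).
\end{itemize}

The construction is as follows. Each state of the pseudo-marginal chain is
checked against one fresh cheap estimate. A state that passes is allowed two
attempts to continue, and a state that fails is abandoned, so that the sampler
backtracks. Any one check is unreliable, but a path that stays at a large
weight has to pass many of them. The path that is never abandoned turns out to
be a reversible Markov chain, and its Dirichlet form can be compared with that
of the marginal chain with no term for the tails of the weights. Its invariant
distribution is biased, and we remove the bias by a rejection step at the end.

Earlier lower bounds for pseudo-marginal chains concern the rate of
convergence for a fixed law of the weights \cite[Section~4]{ALPW26}, or the
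asymptotic variance \cite{Sherlock24}. Noisy Metropolis--Hastings can be
geometrically ergodic, but has the wrong invariant distribution \cite{MLR16}.
The penalty method \cite{CD99} is exact with $N$ fixed if the log-weights are
exactly Gaussian with known variance, which is much more information than
(\ref{eq:LN}). The closest recent work is that of Chen, Chewi, Daskalakis and
Rakhlin \cite{CCDR26}, who obtain costs polylogarithmic in $1/\epsilon$ for
smooth targets and light-tailed noise. With noisy function values they use a
batch that grows with $L$ at each step; see Remark~\ref{rem:CCDR}.

Several ideas are borrowed. Backtracking removes a logarithmic repetition
factor from noisy binary search \cite{FRPU94}, and is used in sampling from
approximate counts \cite{SJ89} and in the recoil growth method for polymers
\cite{CWFA99}. The splitting of a branching process into infinite lines of
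descent and finite subtrees is classical \cite{AN72}. Correcting a cheap chain
afterwards with accurate estimates is studied in \cite{VHF20}, and our
correction uses a Bernoulli factory from \cite{NP05}.

Our universal constants are large, and we do not propose the sampler for
practical use as it stands. Its running time is random. The improvement also
holds with a deterministic budget when at least $L$ draws are required
(Corollary~\ref{cor:batch}), but we do not determine the optimal deterministic
budget for a single draw.

Section~\ref{sec:chain} constructs the backtracking chain and proves the
comparison theorem. Section~\ref{sec:bias} turns it into a sampler.
Section~\ref{sec:app} applies this under (\ref{eq:LN}), proves the lower
bounds and treats two other noise models. The appendices contain the remaining
proofs.

\subsection{Notation}

The following conventions hold throughout.
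\begin{itemize}
\item The letters $c$ and $C$ denote positive universal constants, which may
change from line to line. We write $\|\mu-\nu\|_{\rm TV}=\sup_A|\mu(A)-\nu(A)|$
and $\Ebb[Y;A]=\Ebb[Y\Ind_A]$.
\item For a $\mu$-reversible kernel $K$, the Dirichlet form is
$\calE(K,f)=\langle(\Id-K)f,f\rangle_\mu$, and $\|f\|_\osc$ is the
$\mu$-essential oscillation of $f$.
\item The target $\pi$ on $\X$ has unnormalised density $p$ with respect to a
reference measure. The proposal is $q$, and the Metropolis--Hastings ratio is
$\mathfrak r(x,y)=\varrho(x,y)p(y)/p(x)$. The Hastings factor $\varrho(x,y)$
is $q(y,x)/q(x,y)$ when $q$ has a density, and is $1$ when $q$ is reversible
for the reference measure.
\item The marginal Metropolis--Hastings kernel $P$ satisfies
\begin{equation}
\lambda\Var_\pi(f)\le\calE(P,f),\qquad f\in\mathrm{L}^2(\pi),
\label{eq:PI}
\end{equation}
for a known $\lambda\in(0,1]$. Independent draws are available from an initial
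distribution $\nu\le M\pi$, with $M\ge1$ known.
\item Every call to an estimator uses fresh randomness. We set $I=[1/2,2]$.
\end{itemize}

\section{A backtracking pseudo-marginal chain\label{sec:chain}}

\subsection{Definitions and basic results}

\begin{defn}
(Coarse estimator.) A \emph{coarse estimator}, called at $x$, returns
$\hat p=p(x)W$ with $W\sim Q_x$, where $Q$ is a Markov kernel from $\X$ to
$[0,\infty)$ such that $Q_x(I)\ge4/5$ for all $x$.
\end{defn}

The weight need not have mean one, or even a finite mean. Let
$\E=\{p>0\}\times(0,\infty)$, with elements $z=(x,w)$. An algorithm stores
$(x,\hat p)$ with $\hat p=p(x)w$, and we identify the two descriptions.

Let $\tP$ be the following pseudo-marginal kernel on $\E$. From $(x,w)$, with
probability $1/2$ set $y=x$ and $r=1$, which we call a refreshment; otherwise
draw $y\sim q(x,\cdot)$ and set $r=\mathfrak r(x,y)$. Then draw $u\sim Q_y$
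and move to $(y,u)$ with probability $1\wedge(ru/w)$. The usual detailed
balance calculation does not involve the mean of the weights. It shows that
$\tP$ is reversible for the $\sigma$-finite measure
$\tpi(\dif x,\dif w)=\pi(\dif x)\,w\,Q_x(\dif w)$.

\begin{defn}
(Search tree.) Under $\Pbb_z$, the ordered random tree $\calT$ has a root of
type $z$. Independently of the other vertices, a vertex of type $(x,w)$ draws
$V\sim Q_x$ and \emph{passes} if $w\le4V$. If it passes, it has two children,
whose types are independent draws from $\tP(x,w;\cdot)$. Otherwise it has no
children.
\end{defn}

Both $\tP$ and the test depend only on ratios of estimates, so $\calT$ can be
simulated without knowing $p$. With $|\calT|$ the number of vertices, define
\[
g(z)=\Pbb_z(\text{the root passes}),\qquad h(z)=\Pbb_z(|\calT|=\infty),
\qquad k=\tP h,
\]
and $G=\{g\ge1/4\}$. Conditioning on the first generation gives
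\begin{equation}
h=g\,k\,(2-k).\label{eq:fixed}
\end{equation}

\begin{lem}
\label{lem:basic}For any coarse estimator, the following hold.
\begin{enumerate}
\item If $w\le2$, then $h(x,w)\ge1/2$ and $k(x,w)\ge2/5$.
\item If $w\le8$, then $k(x,w)\ge1/80$.
\item On $G$ we have $w\le8$ and $h\ge1/320$. Outside $G$ we have $h\le k/2$.
\item We have $\tpi(h)\le16$, and $\calZ:=\tpi(hk)\in[2/25,16]$.
\end{enumerate}
\end{lem}

When $\calT$ is infinite, its \emph{leftmost ray} starts at the root and
always moves to the first child whose subtree is infinite. Let
$Z_0,Z_1,\ldots$ be the types along this ray. If the ray leaves generation $j$
through the second child, let $S_j$ be the subtree of the first child, which
is finite. Otherwise let $S_j$ be empty.

\begin{lem}
\label{lem:ray}Given $|\calT|=\infty$, the sequence $(Z_j)$ is a Markov chain
with kernel
\[
H(z,\dif z')=\frac{\tP(z,\dif z')h(z')}{k(z)},
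\]
which is reversible for the probability measure $\mu=\calZ^{-1}hk\,\tpi$.
Given also $Z_0,\ldots,Z_j$ and $S_0,\ldots,S_{j-1}$, with $Z_j=z$, the law of
$S_j$ is
\begin{equation}
\frac1{2-k(z)}\left\{\delta_\emptyset+
\int\tP(z,\dif z')\,\Pbb_{z'}(\calT\in\cdot\,,\ |\calT|<\infty)\right\}.
\label{eq:side}
\end{equation}
\end{lem}

\begin{proof}
Let $\calT_1$ be the subtree rooted at the ray's vertex in generation $1$.
Either the first child has an infinite subtree, or the first child has a
finite subtree and the second an infinite one. Hence, for nonnegative
functions $\phi,\psi$ of typed trees,
\begin{multline*}
\Ebb_z\big[\phi(S_0)\psi(\calT_1);|\calT|=\infty\big]
=g(z)\left\{\phi(\emptyset)+\int\tP(z,\dif z')
\Ebb_{z'}\big[\phi(\calT);|\calT|<\infty\big]\right\}\\
\times\int\tP(z,\dif z')\,\Ebb_{z'}\big[\psi(\calT);|\calT|=\infty\big].
\end{multline*}
Divide by (\ref{eq:fixed}). Given survival, $S_0$ has law (\ref{eq:side}) and
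is independent of $\calT_1$, whose law is
$\int H(z,\dif z')\Pbb_{z'}(\,\cdot\mid|\calT|=\infty)$. Iterating gives the
claims about $(Z_j)$ and $(S_j)$. Finally,
$\mu(\dif z)H(z,\dif z')=\calZ^{-1}\tpi(\dif z)\tP(z,\dif z')h(z)h(z')$ is
symmetric.
\end{proof}

\subsection{Comparison with the marginal chain}

Let $R_x$ be $Q_x$ conditioned on $I$. For a bounded function $f$ on $\E$,
set $\bar f(x)=\int f(x,w)R_x(\dif w)$.

\begin{thm}
\label{thm:comparison}For any coarse estimator and any bounded measurable $f$,
\[
\calE(P,\bar f)\le C\,\calE(H,f),\qquad
\Var_\mu(f)\le C\,\calE(H,f)+C\,\Var_\pi(\bar f).
\]
In particular, (\ref{eq:PI}) implies that $c\lambda\Var_\mu(f)\le\calE(H,f)$
for all $f\in\mathrm{L}^2(\mu)$.
\end{thm}

\begin{proof}
Since $c\le\calZ\le C$, we may work with
\[
\calD(f):=\calZ\,\calE(H,f)
=\frac12\int\tpi(\dif z)\tP(z,\dif z')\,h(z)h(z')\,[f(z)-f(z')]^2.
\]
We bound $\calD(f)$ from below in three ways, using Lemma~\ref{lem:basic}.

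First keep only the moves proposed from $q$ with $w,u\in I$. For these,
$h\ge1/2$ at both ends and
$w\{1\wedge(\mathfrak ru/w)\}\ge(1\wedge\mathfrak r)/2$. Since
$Q_x\ge\frac45R_x$,
\begin{align*}
\calD(f)&\ge c\int\pi(\dif x)q(x,\dif y)\{1\wedge\mathfrak r(x,y)\}
R_x(\dif w)R_y(\dif u)\,[f(x,w)-f(y,u)]^2\\
&\ge c\,\calE(P,\bar f),
\end{align*}
by Jensen's inequality. This is the first claim.

Next keep only the refreshments from $z\in G$ to $u\in I$. These are accepted
with probability at least $1/16$, and $h\ge1/320$ at both ends. Jensen's
inequality gives
\begin{equation}
\calD(f)\ge c\int_G[f(x,w)-\bar f(x)]^2\,\tpi(\dif x,\dif w).
\label{eq:refresh}
\end{equation}

It remains to control $f$ outside $G$. The function $hf$ lies in
$\mathrm{L}^2(\tpi)$, on which $\tP$ is a contraction. Therefore
\[
\calD(f)=\tpi(hkf^2)-\langle hf,\tP(hf)\rangle_{\tpi}
\ge\tpi\big(h(k-h)f^2\big).
\]
Outside $G$ we have $h(k-h)\ge hk/2$, and on $G$ we have
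$h(k-h)\ge hk/2-1$. Thus
\begin{equation}
\calZ\,\mu(f^2)\le2\calD(f)+2\int_Gf^2\,\dif\tpi.\label{eq:outside}
\end{equation}

Subtract a constant from $f$ so that $\pi(\bar f)=0$. As $w\le8$ on $G$,
(\ref{eq:refresh}) gives
$\int_Gf^2\,\dif\tpi\le C\calD(f)+16\Var_\pi(\bar f)$, and the second claim
follows from (\ref{eq:outside}). The Poincar\'e inequality follows for bounded
$f$, and then for all $f$ by density.
\end{proof}

\begin{rem}
The comparison in \cite[Section~4.1]{ALPW22} has an additional term given by
the tail of the weights. It is absent here because $H$ is not required to
preserve $\tpi$. Weak Poincar\'e inequalities transfer in the same way: if
$\Var_\pi(f)\le s\calE(P,f)+\beta(s)\|f\|_\osc^2$ for all $f$ on $\X$, then
$\Var_\mu(f)\le C(1+s)\calE(H,f)+C\beta(s)\|f\|_\osc^2$ for all $f$ on $\E$.
\end{rem}

\subsection{Simulation by depth-first search}

The ray depends on the whole infinite tree. We now show that its first $n$
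steps can be found with $O(n)$ estimates and an exponentially small
probability of error.

\begin{defn}
(Search.) Fix $m\in\mathbb N$. The procedure $\mathrm{Search}(z,j)$ generates
$\calT$ from a root of type $z$ in depth-first order, taking first children
first. It stops when the tree is exhausted or $m$ vertices have been visited
and tested. It returns a failure symbol $\dagger$ if the tree is exhausted or
the last vertex visited has generation less than $j$. Otherwise it returns the
type in generation $j$ of the path from the root to that vertex. The
\emph{ideal search} returns $\dagger$ if $\calT$ is finite, and $Z_j$
otherwise.
\end{defn}

\begin{lem}
\label{lem:finite}There is a universal $s>1$ such that, for any coarse
estimator and any $z\in\E$, we have $\Ebb_z[s^{|\calT|};|\calT|<\infty]\le2$.
\end{lem}

\begin{proof}
Let $\delta=1/(12\cdot80^2)$ and $U=1-h/2+\delta\le2$. Then
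$\tP U=1-k/2+\delta$, and by (\ref{eq:fixed}),
\[
1-g+g(\tP U)^2\le1-gk+\frac{gk^2}4+3g\delta
=1-\frac h2+g\left(3\delta-\frac{k^2}4\right).
\]
The last term is nonpositive on $G$, where $k\ge1/80$. It is at most
$3\delta/4$ outside $G$. Hence
$1-g+g(\tP U)^2\le U-\delta/4\le U/s$, where $s=(1-\delta/8)^{-1}$.

Let $U_j(z)=\Ebb_z[s^{|\calT|};\text{generation $j$ is empty}]$. Then $U_0=0$
and $U_{j+1}=s\{1-g+g(\tP U_j)^2\}$. By induction $U_j\le U$ for all $j$, and
monotone convergence completes the proof.
\end{proof}

\begin{prop}
\label{prop:search}There is a universal $C_0\ge6$ with the following property.
If $n\ge1$ and $m\ge C_0n$, then for any coarse estimator, any $z\in\E$ and
any $0\le j\le n$, $\mathrm{Search}(z,j)$ differs from the ideal search with
probability at most $e^{-n}$.
\end{prop}

\begin{proof}
On a finite tree the searches can differ only if $|\calT|>m$. By
Lemma~\ref{lem:finite}, this event has probability at most $2s^{-m}$.

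On an infinite tree, the ray's vertex in generation $n$ is visited at time
$t_n=n+1+\sum_{i<n}|S_i|$, and every later vertex is one of its descendants.
So the searches agree if $t_n\le m$. By (\ref{eq:side}) and
Lemma~\ref{lem:finite}, each $s^{|S_i|}$ has conditional expectation at most
$3$. Markov's inequality gives
$\Pbb_z(|\calT|=\infty,\,t_n>m)\le3^ns^{n+1-m}$. The two bounds sum to at most
$e^{-n}$ when $C_0$ is large.
\end{proof}

\section{Removing the bias\label{sec:bias}}

The $x$-marginal of $\mu$ differs from $\pi$. To correct it we need accurate
information about $p$, but only at the last point of the path.

\begin{defn}
(Fine coin.) A \emph{fine coin of accuracy $\epsilon$} takes a point $x$ with
$p(x)>0$ and a number $\xi>0$, and returns a bit. Whenever
$v:=\xi/p(x)\in I$, its probability of returning $1$ is $\theta(x,v)/(8v)$,
where $|\theta(x,v)-1|\le\epsilon$.
\end{defn}

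\begin{thm}
\label{thm:sampler}Assume (\ref{eq:PI}) and $\nu\le M\pi$, and let
$\epsilon\in(0,1/2]$. Given a coarse estimator and a fine coin of accuracy
$\epsilon$, the algorithm below returns a point whose law is within
$2\epsilon$ of $\pi$ in total variation. There is a random variable $\tau$,
with $\Pbb(\tau>t)\le Ce^{-ct}$ for all $t\ge0$, such that the algorithm uses
at most $\tau$ fine coins and at most
\[
C\,\tau\,\lambda^{-1}\log(M/\epsilon)
\]
coarse estimates, proposals and draws from $\nu$.
\end{thm}

Let $n=\lceil C_1\lambda^{-1}\log(M/\epsilon)\rceil$ for a large universal
$C_1$, and let $m$ be the least odd integer with $m\ge C_0n$. The algorithm
has three ingredients besides the search and the fine coin.

A \emph{pilot} at $x$ is the median $\xi$ of $m$ coarse estimates. By
Hoeffding's inequality, $\xi/p(x)\notin I$ has probability at most
$e^{-0.18m}\le e^{-n}$.

A \emph{$b$-coin} at $(x,\xi)$ draws a coarse estimate $\hat p$ at $x$. With
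probability $\Ind\{\hat p\le4\xi\}\hat p/(8\xi)$ it continues, and otherwise
it returns $0$. If it continues, it sets $z=(x,\hat p)$, draws
$z'\sim\tP(z,\cdot)$, and runs $\mathrm{Search}(z,0)$ and
$\mathrm{Search}(z',0)$ independently. It returns $1$ if neither gives
$\dagger$, and $0$ otherwise. With ideal searches and $v=\xi/p(x)\in I$, its
success probability is
\begin{equation}
b(x,v)=\frac1{8v}\int_{(0,4v]}w\,h(x,w)k(x,w)\,Q_x(\dif w)
\in\left[\frac1{200},\frac12\right].\label{eq:b}
\end{equation}
The lower bound follows by restricting the integral to $I$ and using
Lemma~\ref{lem:basic}.

Finally, we use a result of Nacu and Peres
\cite[Theorem~2 and Proposition~21]{NP05}. If $F$ is real analytic on a closed
subinterval of $(0,1)$ and takes values in $(0,1)$, then a coin of success
probability $F(b)$ can be simulated from independent coins of unknown success
probability $b$ in that interval. The number of coins used has exponential
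tails, uniformly in $b$. The \emph{factory} is this procedure for
$F(b)=1/(400b)$ on $[1/200,1/2]$.

The algorithm repeats the following attempt independently until one succeeds.
\begin{enumerate}
\item Draw $x_0\sim\nu$, and draw a pilot $\xi_0$ and a further coarse
estimate $\hat p_0$ at $x_0$. Fail unless $0<\xi_0/4\le\hat p_0\le4\xi_0$.
\item Draw $J\sim\mathrm{Bin}(n,1/2)$ and run
$\mathrm{Search}((x_0,\hat p_0),J)$. Fail if the result is $\dagger$.
Otherwise call the result $(x,\hat p)$.
\item Draw a pilot $\xi$ at $x$. Fail unless $\hat p\le4\xi$.
\item Toss the fine coin at $(x,\xi)$, and run the factory on $b$-coins at
$(x,\xi)$. If both give $1$, return $x$. Otherwise fail.
\end{enumerate}
Count each pilot, each search in Step~2, each fine coin and each $b$-coin as
one \emph{task}. If there is no output after $n$ tasks, the algorithm stops
and returns its first draw from $\nu$.

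\begin{proof}[Proof of Theorem~\ref{thm:sampler}]
We first analyse an ideal algorithm. It has no limit on the number of tasks,
its searches are ideal, and its pilots are conditioned on $\xi/p(x)\in I$.
Write $\Lambda_x$ for the conditioned law of $\xi/p(x)$.

Step~1 is passed whenever the initial weight lies in $I$, and only if it lies
in $[1/8,8]$. By Lemma~\ref{lem:basic}, an attempt therefore reaches Step~3
with probability at least $2/5$. Given that it does, the law of the root is at
most
\[
\tfrac52\,\nu(\dif x)Q_x(\dif w)\,h(x,w)\,\Ind\{1/8\le w\le8\}.
\]
The density of this measure with respect to $\mu$ is at most
$5\calZ M/(2wk)\le CM$ on its support. By Lemma~\ref{lem:ray}, Step~2 applies
the kernel $\{(\Id+H)/2\}^n$ to the law of the root. By
Theorem~\ref{thm:comparison}, the spectrum of $(\Id+H)/2$ on functions of mean
zero lies in $[0,1-c\lambda]$. So the law $\eta$ of the state entering Step~3
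satisfies
\[
\|\eta-\mu\|_{\rm TV}\le\Delta:=C\sqrt M\,e^{-c\lambda n}.
\]

Suppose for a moment that $\eta=\mu$. By (\ref{eq:b}), the sub-probability law
of $(x,v)$ on passing Step~3 is
$\calZ^{-1}\pi(\dif x)\Lambda_x(\dif v)\,8v\,b(x,v)$. The sub-probability law
of the output of Step~4 is then
\[
\frac{\pi(\dif x)}{\calZ}\int\Lambda_x(\dif v)\,8v\,b(x,v)\,
\frac1{400\,b(x,v)}\,\frac{\theta(x,v)}{8v}
=\frac{\bar\theta(x)}{400\calZ}\,\pi(\dif x),
\]
where $\bar\theta(x)=\int\theta(x,v)\Lambda_x(\dif v)$ lies in
$[1-\epsilon,1+\epsilon]$. This measure has mass at least $1/12800$. After
normalisation it is within $\epsilon/\{2(1-\epsilon)\}\le\epsilon$ of $\pi$.
Replacing $\mu$ by $\eta$ changes the mass of any set by at most $\Delta$.
Hence, for large $C_1$, each ideal attempt succeeds with probability at least
$c$, and the ideal output is within $\epsilon+C\Delta$ of $\pi$.

Let $\tau_i$ be the number of tasks in the $i$th ideal attempt. These
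variables are i.i.d., with universal exponential tails by (\ref{eq:b}) and
\cite{NP05}. If $A$ is the index of the first successful attempt, the total
number $\tau'$ of ideal tasks satisfies, for integers $t\ge1$,
\[
\Pbb(\tau'>Ct)\le\Pbb(A>t)+\Pbb(\tau_1+\cdots+\tau_t>Ct)\le2e^{-ct}.
\]

Now couple the actual and ideal algorithms task by task. On the same input,
the results of a task differ with probability at most $2e^{-n}$, by
Proposition~\ref{prop:search} and the bound for pilots. The two runs therefore
agree for their first $n$ tasks, except with probability $2ne^{-n}$. The error
of the actual algorithm is at most
\[
\epsilon+C\Delta+2ne^{-n}+\Pbb(\tau'>n)\le2\epsilon
\]
for large $C_1$. Let $\tau\le n$ be its number of tasks. For $t<n$, we have
$\Pbb(\tau>t)\le\Pbb(\tau'>t)+2ne^{-n}\le Ce^{-ct}$. The algorithm uses at
most $Cm$ coarse estimates, proposals and initial draws per task.
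\end{proof}

\section{Application to weights with lognormal tails\label{sec:app}}

\subsection{The optimal expected budget}

An \emph{instance} consists of $p,q,\nu$ and an estimator which, called at $x$
with $N\in\mathbb N$ particles, returns $p(x)W$ with $W\sim Q_{x,N}$. Let
$\calI(\lambda,\sigma_0)$ be the class of instances for which (\ref{eq:PI})
holds, $\nu\le2\pi$, and every $Q_{x,N}$ satisfies (\ref{eq:LN}) with
$\sigma^2=\sigma_0^2/N$.

\begin{defn}
\label{def:blackbox}(Black-box sampler.) A \emph{black-box sampler} is a
randomised procedure that knows $\lambda,\sigma_0,\epsilon$ and keeps a list
of points. It refers to these only by their positions in the list. It chooses
adaptively among three operations:
\begin{enumerate}
\item append a draw from $\nu$, at cost $1$;
\item for a listed $x$, append $y\sim q(x,\cdot)$ and observe $\varrho(x,y)$,
at cost $1$;
\item for a listed $x$ and any $N$, observe an estimate at $x$ with $N$
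particles, at cost $N$.
\end{enumerate}
It ends by returning a listed point. It is \emph{$\epsilon$-accurate} if the
law of this point is within $\epsilon$ of $\pi$ in total variation for every
instance in $\calI(\lambda,\sigma_0)$. Its \emph{budget} is the supremum of
its expected cost over this class.
\end{defn}

Pseudo-marginal and noisy Metropolis--Hastings are black-box samplers, with
any schedule of particle numbers and any stopping rule based on the estimates.
So is the algorithm of Section~\ref{sec:bias}, with the following choices.

\begin{lem}
\label{lem:LN}Assume (\ref{eq:LN}) and let $\epsilon\in(0,1/2]$. The estimator
with $\lceil400\sigma_0^2\rceil$ particles is coarse. If $\hat p$ is an
estimate with $\lceil2\sigma_0^2\log(1/\epsilon)\rceil$ particles, then
returning $1$ with probability $1\wedge\{\hat p/(8\xi)\}$ is a fine coin of
accuracy $\epsilon$.
\end{lem}

In the other direction, every accurate sampler must make many informative
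calls to the estimator.

\begin{lem}
\label{lem:calls}Let $\sigma_0\ge1$, $\lambda\le1/4$ and $\epsilon\le10^{-4}$.
Consider an $\epsilon$-accurate black-box sampler with finite budget, and let
$N_1,N_2,\ldots$ be the particle numbers of its calls to the estimator. Then
\[
\sup_{\calI(\lambda,\sigma_0)}\Ebb\sum_i\left(1\wedge\frac{N_i}{\sigma_0^2}\right)
\ge\frac{\log(1/\epsilon)}{4\lambda}.
\]
\end{lem}

\begin{proof}
Let $\X=\{+,-,\circ\}$, with $p(\pm)=1$, $p(\circ)=0$ and $\nu=\delta_+$. Set
$a=2\lambda\le1/2$. From either sign, $q$ proposes the same sign with
probability $3a/4$, the opposite sign with probability $a/4$, and otherwise
$\circ$. From $\circ$ it proposes each sign with a small probability
$\iota>0$, and otherwise $\circ$. This proposal is reversible for the
reference measure with masses $1,1,(1-a)/\iota$, so $\varrho\equiv1$. The
marginal chain has gap $a/2=\lambda$.

Let the weight equal $s_N=\exp\{\sigma_0^2/(2N)\}$ with probability $1/s_N$,
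and $0$ otherwise. This satisfies (\ref{eq:LN}), because $\beta_\sigma=1$ on
$(0,s_N]$. Also $1/s_N\le1\wedge(N/\sigma_0^2)$.

If the budget is $\mathsf B$, this run can be coupled to the run with
$\iota=0$ and $\varrho\equiv1$ so that they differ with probability at most
$2\iota\mathsf B$. Letting $\iota\downarrow0$ shows that the latter run
terminates almost surely and has error at most $\epsilon$. Expectations of
nonnegative variables are lower semicontinuous in total variation. It
therefore suffices to bound $\Ebb\sum_i1/s_{N_i}$ from below when $\iota=0$.

The listed points form a forest, whose roots are the draws from $\nu$ and
whose edges are the proposals. Declare each edge open with probability $a$,
and let it flip the sign with probability $1/4$, all independently. A point is
\emph{live}, meaning different from $\circ$, exactly when its path to the root
is open. The observations do not depend on the flips. Let $D$ be the depth of
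the output, and give $\circ$ the sign $0$. The mean sign of the output is then
$\Ebb[2^{-D};\text{live}]$, so accuracy implies
\[
\Ebb[2^{-D};\text{live}]\le2\epsilon,\qquad\Pbb(\text{live})\ge1-\epsilon.
\]
With $d=\log_2\{1/(8\epsilon)\}$, it follows that
$\Pbb(\text{live},D\le d)\le1/4$, and hence that
$\Ebb[D;\text{live}]\ge d/2$.

Call a point \emph{certified} if it is a root, or if it or one of its
descendants has returned a positive estimate. Condition on the observations
and choices so far. The edges above certified points are open. The other edges
have their prior product law, reweighted by a factor
$1-\Ind\{y\text{ is live}\}/s_N$ for each zero estimate observed at a point
$y$ with $N$ particles. These factors are nonincreasing in the set of open
edges. By Harris's inequality \cite{Harris60}, an increasing and a decreasing
function of independent variables have nonpositive covariance. So a point
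lying $j\ge1$ generations below its nearest certified ancestor is live with
conditional probability at most $a^j$.

A call with $N$ particles at such a point increases the greatest certified
depth by at most $ja^j/s_N\le a/s_N$ in conditional expectation. In the same
way, the output contributes at most $\max_jja^j\le1/2$ beyond the greatest
certified depth to $\Ebb[D;\text{live}]$. Therefore
\[
\frac d2\le\Ebb[D;\text{live}]\le\frac12+a\,\Ebb\sum_i\frac1{s_{N_i}}.
\]
Finally, $d-1\ge\log(1/\epsilon)$ when $\epsilon\le10^{-4}$.
\end{proof}

\begin{thm}
\label{thm:minimax}Let $\sigma_0\ge1$, $\lambda\le1/4$ and
$\epsilon\le10^{-4}$. The infimum $\mathsf B_\star$ of the budgets of
$\epsilon$-accurate black-box samplers satisfies
\[
\frac14\,\frac{\sigma_0^2}{\lambda}\log\frac1\epsilon
\ \le\ \mathsf B_\star\ \le\
C\,\frac{\sigma_0^2}{\lambda}\log\frac1\epsilon.
\]
The upper bound is achieved by a sampler that uses two particle numbers, the
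one that depends on $\epsilon$ being used at most $C$ times in expectation.
\end{thm}

\begin{proof}
For the upper bound, apply Theorem~\ref{thm:sampler} and Lemma~\ref{lem:LN}
with $M=2$ and accuracy $\epsilon/2$. The lower bound follows from
Lemma~\ref{lem:calls}, since the cost is at least $\sum_iN_i$.
\end{proof}

\begin{cor}
\label{cor:batch}Let $\sigma_0\ge1$ and $\epsilon\le1/2$, and let
$K\ge\log(1/\epsilon)$ be an integer. For every instance in
$\calI(\lambda,\sigma_0)$, one can produce $K$ points whose joint law is
within $\epsilon$ of $\pi^{\otimes K}$ in total variation, at a cost that
never exceeds $CK\sigma_0^2\lambda^{-1}\log(K/\epsilon)$.
\end{cor}

\begin{proof}
Run $K$ independent copies of the algorithm of Theorem~\ref{thm:sampler}, with
accuracy $\epsilon/(4K)$. Their joint error is at most $\epsilon/2$. By a
Chernoff bound, they use more than $CK$ tasks in total with probability at
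most $e^{-2K}\le\epsilon/2$. On reaching that number of tasks, stop and return
arbitrary listed points.
\end{proof}

\subsection{A single particle number}

Random running times do not by themselves account for the improvement over
(\ref{eq:ALPW}).

\begin{thm}
\label{thm:single}Let $\sigma_0\ge1$, $\lambda\le1/4$ and
$\epsilon\le10^{-4}$, and write $L=\log(1/\epsilon)$. Suppose that an
$\epsilon$-accurate black-box sampler uses the same deterministic particle
number $N=N(\lambda,\sigma_0,\epsilon)$ in every call. Then its budget is at
least
\[
\frac{\sigma_0^2L^2}{4\lambda\log^2(3L/\lambda)}.
\]
\end{thm}

The proof combines Lemma~\ref{lem:calls} with a comparison of two instances
that differ only in a rare large estimate. Comparisons of the latter kind
appear, for stochastic gradients, in \cite[Section~4.1]{CCDR26}.

For the pseudo-marginal algorithm itself there is no loss of a logarithm, and
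the constant is explicit.

\begin{prop}
\label{prop:PM}Fix $\sigma_0\ge1$ and $\lambda\in(0,1)$, and let
$\ell=-\log(1-\lambda)$ and $L=\log(1/\epsilon)$. There is an instance in
$\calI(\lambda,\sigma_0)$, with exactly lognormal weights, for which the
following hold as $\epsilon\to0$. Here $\tP_N$ is the standard pseudo-marginal
kernel with proposal $q$ and $N$ particles, and $n$ and $N$ may depend on
$\epsilon$ in any way.
\begin{enumerate}
\item If $\|\tP_N^nf\|_2\le\epsilon\|f\|_\osc$ for all bounded $f$ of mean
zero under the invariant distribution, then
\[
nN\ge(1-o(1))\,\frac{e^2}4\,\frac{\sigma_0^2L^2}{\ell}.
\]
\item Start from $x\sim\nu$, with a weight drawn either from
$Q_{x,N}(\dif w)$ or from $wQ_{x,N}(\dif w)$. If the $x$-marginal after $n$
steps is within $\epsilon$ of $\pi$ in total variation, then
\[
nN\ge(1-o(1))\,\frac{e^2}8\,\frac{\sigma_0^2L^2}{\ell}.
\]
\end{enumerate}
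\end{prop}

\begin{rem}
The first criterion is the one used in \cite{ALPW22}. The instance is an
independence sampler, so its kernel is positive and (\ref{eq:ALPW}) applies.
The ratio of (\ref{eq:ALPW}) to the lower bound tends to
$128e\ell/(27\lambda)$, which is less than $15$ for $\lambda\le1/4$.
\end{rem}

\subsection{Other noise models}

Theorem~\ref{thm:sampler} applies without any lognormal approximation.

\begin{example}
(Products of averages.) As in \cite[Section~4.4]{ALPW22}, let $W$ be a product
of $T$ averages of $N$ variables each. Assume that all these variables are
independent, have mean one and lie in $[0,R]$. The inequality $y\le e^{y-1}$
and Hoeffding's lemma give $\Ebb[W^r]\le\exp(r^2\gamma/2)$ for $r>0$, where
$\gamma=TR^2/(4N)$. If $\gamma\le1/50$, then $\Var(W)\le1/20$, and the
estimator is coarse by Chebyshev's inequality. If $\gamma\le1$, the choice
$r=1/\gamma$ gives
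\[
\Ebb[W;W\ge4]\le4^{1-r}\,\Ebb[W^r]\le4e^{-1/(2\gamma)}.
\]
So the coin of Lemma~\ref{lem:LN} has accuracy $\epsilon\le1/2$ once
$N\ge CTR^2\log(1/\epsilon)$. Under (\ref{eq:PI}), the expected sum of the
particle numbers needed for error $\epsilon$ is therefore at most
$CTR^2\lambda^{-1}\log(M/\epsilon)$.
\end{example}

\begin{cor}
\label{cor:log}Assume (\ref{eq:PI}), $\nu\le M\pi$ and $p>0$, and let
$\epsilon\le1/2$ and $\varsigma\ge1$. Suppose that a query at $x$ returns
$\log p(x)+\zeta$, where $\zeta$ has mean zero and a law that may depend on
$x$. Total variation error $\epsilon$ can be achieved with an expected number
of queries at most
\begin{enumerate}
\item $C\varsigma^2\lambda^{-1}\log(M/\epsilon)$, if
$\Ebb[e^{t\zeta}]\le e^{\varsigma^2t^2/2}$ for all real $t$ and all $x$;
\item $C\varsigma^2\{\lambda^{-1}\log(M/\epsilon)+1/\epsilon\}$, if
$\Ebb[\zeta^2]\le\varsigma^2$ for all $x$.
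\end{enumerate}
\end{cor}

\begin{rem}
\label{rem:CCDR}For a smooth, strongly log-concave target on $\mathbb R^d$
with condition number $\kappa$, suitably tuned random walk Metropolis has
$\lambda\ge c/(\kappa d)$ \cite[Theorem~1]{ALPW24}. With sub-Gaussian noise
and $M=O(1)$, Corollary~\ref{cor:log} then gives
$O(\varsigma^2\kappa d\log(1/\epsilon))$ expected queries. The corresponding
bound in \cite[Theorem~3.5]{CCDR26} has at least three powers of
$\log(1/\epsilon)$, although it depends more favourably on the initial
distribution.
\end{rem}

\appendix

\section{Proofs for Section~\ref{sec:chain}}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
Let $h_j(z)$ be the probability that generation $j$ is nonempty. Then $h_0=1$,
$h_{j+1}=g\{1-(1-\tP h_j)^2\}$ and $h_j\downarrow h$. If $w\le2$, the test is
passed whenever $V\in I$, so $g\ge4/5$. Moreover, one step of $\tP$ keeps the
weight at most $2$ with probability at least $4/5$. Thus, if $h_j\ge1/2$ on
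$\{w\le2\}$, then on that set $\tP h_j\ge2/5$ and
$h_{j+1}\ge\frac45\cdot\frac{16}{25}>\frac12$. Induction and passage to the
limit prove the first claim.

If $w\le8$, a refreshment with $u\in I$ is accepted with probability at least
$1/16$. Hence $k\ge\frac12\cdot\frac45\cdot\frac1{16}\cdot\frac12=\frac1{80}$,
which is the second claim.

If $w>8$, passing requires $V>2$, so $g\le1/5$. Therefore
$G\subset\{w\le8\}$. The rest of the third claim follows from
$gk\le h\le2gk$.

It follows that $h\le\Ind_G+\frac12\tP h$. Since $h$ is bounded, iteration
gives $h\le\sum_{j\ge0}2^{-j}\tP^j\Ind_G$. By invariance,
$\calZ\le\tpi(h)\le2\tpi(G)\le16$. Restricting the integral defining $\calZ$
to $w\in I$ gives
$\calZ\ge\frac45\cdot\frac12\cdot\frac12\cdot\frac25=\frac2{25}$.
\end{proof}

\section{Proofs for Section~\ref{sec:app}}

\begin{proof}[Proof of Lemma~\ref{lem:LN}]
For the first particle number, $\sigma\le1/20$. Since $w-1\le w\log w$,
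\[
\Ebb[(W-1)_+]\le\Ebb[W(\log W)_+]\le\int_0^\infty\beta_\sigma(e^t)\,\dif t
\le\frac{\sigma^2}2+1.26\,\sigma<\frac1{15}.
\]
As $\Ebb[(1-W)_+]=\Ebb[(W-1)_+]$, Markov's inequality gives
$\Pbb(W\notin I)\le3\,\Ebb[(W-1)_+]\le1/5$.

The coin has $\theta(x,v)=\Ebb[W\wedge8v]$. For $v\in I$, this lies between
$1-\Ebb[W;W\ge4]$ and $1$. For the second particle number,
$\sigma^2\le1/\{2\log(1/\epsilon)\}\le1/\log4$. Hence
$\log4-\sigma^2/2\ge1$, and $\beta_\sigma(4)\le e^{-1/(2\sigma^2)}\le\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:single}]
We may assume that the budget is finite. Let $\mathsf n$ be the supremum of
the expected number of calls to the estimator. The budget is at least
$N\mathsf n$, and Lemma~\ref{lem:calls} gives
$\mathsf n\ge L/(4\lambda)\ge1$.

Set $s=10\mathsf n$ and $\delta=\beta_\sigma(1+s)/2\le1/2$, where
$\sigma^2=\sigma_0^2/N$. Consider two instances on $\{+,-\}$, both with the
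uniform independent proposal and $\nu=\delta_+$. In the first, $p\equiv1$ and
all estimates are exact. In the second, $p(-)=1$ and $p(+)=1+\delta$. Its
estimate at $+$ with $N$ particles equals $1+s$ with probability $\delta/s$,
and $1$ otherwise. Its other estimates are exact.

Both instances have gap at least $5/6$ and satisfy $\nu\le2\pi$. In the second,
the weights are at most $1+s$, and
$\Ebb[W;W>1]\le\delta(1+s)/s\le\beta_\sigma(1+s)$. So both belong to
$\calI(\lambda,\sigma_0)$.

The two runs can be coupled to agree until the value $1+s$ is returned. This
happens with probability at most $\mathsf n\delta/s=\delta/10$. The targets
are at distance $\delta/(4+2\delta)\ge\delta/5$. Therefore
$\delta/5\le2\epsilon+\delta/10$, which means
$\beta_\sigma(1+s)\le40\epsilon$. It follows that
\[
\frac{N\log^2(1+10\mathsf n)}{2\sigma_0^2}\ge\log\frac1{40\epsilon}\ge\frac L2.
\]
Thus $N\mathsf n\ge\sigma_0^2L\,\mathsf n/\log^2(1+10\mathsf n)$. The
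right-hand side is increasing in $\mathsf n\ge1$, and substituting
$L/(4\lambda)$ for $\mathsf n$ gives the result.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:PM}]
Let $\X=\{+,-,\circ\}$, with $p(\pm)=1$, $p(\circ)=0$ and $\nu=\delta_+$. Use
the independent proposal with masses $\lambda/2,\lambda/2,1-\lambda$. The
marginal chain has gap $\lambda$. Let
$\log W\sim\mathcal N(-\sigma^2/2,\sigma^2)$. Under the size-biased law,
$\log W\sim\mathcal N(\sigma^2/2,\sigma^2)$, so (\ref{eq:LN}) holds.

From weight $w$, a move is accepted with probability
$\alpha(w)=\lambda\Ebb[1\wedge(W/w)]\le\lambda/w$. From the first accepted
move onwards, the sign is uniform. For $f(\pm,w)=\pm1$, this gives
\[
\tP_N^nf(x,w)=\{1-\alpha(w)\}^nf(x,w).
\]
Each of the two hypotheses therefore implies
\begin{equation}
\Ebb\big[\{1-\alpha(W_0)\}^j\big]\le e^{-L'},\label{eq:stay}
\end{equation}
where $\log W_0\sim\mathcal N(\pm\sigma^2/2,\sigma^2)$. In the first case
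$(j,L')=(2n,2L-\log4)$, and in the second $(j,L')=(n,L-\log2)$.

Fix $\delta>0$ and set $A=(1+\delta)/(2\sigma^2)$. Since $\sigma\le\sigma_0$,
the Gaussian tail satisfies $\Pbb(\log W_0\ge t)\ge\exp(-C'-At^2)$ for all
$t\ge0$, with $C'$ depending only on $\delta$ and $\sigma_0$. On this event,
Bernoulli's inequality gives
$1-\alpha(W_0)\ge1-\lambda e^{-t}\ge\exp(-\ell e^{-t})$. So (\ref{eq:stay})
implies
\[
L'':=L'-C'\le At^2+\ell je^{-t},\qquad t\ge0.
\]
For small $\epsilon$ we have $L''>0$, and can choose $t>0$ with
$At(t+2)=L''$. Then $\ell j\ge2Ate^t$, and
\[
A\ell j\ge(L'')^2\,\frac{2e^t}{t(t+2)^2}\ge\frac{e^2}{16}\,(L'')^2,
\]
because the fraction is smallest at $t=2$. This says that
$jN\ge e^2\sigma_0^2(L'')^2/\{8(1+\delta)\ell\}$. Let $\epsilon\to0$, and then
$\delta\to0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:log}]
By Chebyshev's inequality, the exponential of the mean of
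$\lceil11\varsigma^2\rceil$ queries is a coarse estimator.

For the fine coin we use the Poisson product construction, in the form given
in \cite[Section~3.1]{CCDR26}. Let $Y_1,Y_2,\ldots$ be independent. Each is
obtained by averaging $N$ queries at $x$, subtracting $\log\xi$, and clipping
to $[-2,2]$. Draw $J\sim\mathrm{Poisson}(4)$, and return $1$ with probability
\[
\frac{e^2}8\prod_{i=1}^J\frac{2+Y_i}4.
\]
This uses $4N$ queries in expectation and succeeds with probability
$\exp(\Ebb[Y_1])/8$. Thus $\theta(x,v)=\exp(\Ebb[Y_1]+\log v)$.

Let $\bar\zeta$ be the mean of $N$ noise variables. For $v\in I$ we have
$|\log v|\le1$, and so
\[
|\Ebb[Y_1]+\log v|\le e_N:=\Ebb[(|\bar\zeta|-1)_+].
\]
Hence $|\theta-1|\le2e_N$ when $e_N\le1$. In the first case
$e_N\le2(\varsigma^2/N)e^{-N/(2\varsigma^2)}$, and in the second
$e_N\le\varsigma^2/(4N)$. Taking
$N=\lceil C\varsigma^2\log(1/\epsilon)\rceil$ or
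$N=\lceil\varsigma^2/\epsilon\rceil$, respectively, gives a fine coin of
accuracy $\epsilon/2$. Now apply Theorem~\ref{thm:sampler}.
\end{proof}

\end{document}
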